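# Finite causal contextuality scenarios are equivalent to synchronizable spacetime games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourny's equivalence between spacetime games and causal contextuality scenarios assumes no cycles, unique causal bridges and causally secured covers. We remove all three assumptions for finite scenarios without unused measurements, taking as morphisms simulations in which one-outcome measurements are silent steps. The category of all such scenarios is equivalent to that of the spacetime games satisfying two axioms, which we call synchronizable. Acyclic scenarios, with arbitrary bridges and covers, are equivalent to Fourny's alternating games with their definition unchanged. Both equivalences preserve empirical models and contextuality. We also show that multiple bridges and cycles each produce new pairs of no-disturbance and noncontextual polytopes, and that some non-synchronizable game has a pair that no scenario has.

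## 1 Introduction

Since Bell's theorem [1], it has been understood that much of what is nonclassical in quantum theory can be stated using only settings and outcomes. Abramsky and Brandenburger [2] made this systematic for experiments without causal structure.

Two frameworks let the availability of a measurement depend on earlier results. In a spacetime game [3], observers and nature take decisions at the nodes of a causal graph. In a causal contextuality scenario [4], an enabling relation says when a measurement becomes available, and a cover says which measurements are compatible.

Fourny [5] connects the two by a functor from alternating spacetime games to scenarios. His main theorem states that this functor is an equivalence when the scenarios are acyclic and have unique causal bridges and causally secured covers. He leaves the relaxation of these assumptions to future work.

In this paper, we remove all three. Our games and scenarios are finite and have no unused measurements. We obtain three equivalences:

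| Spacetime games | Causal contextuality scenarios |
|---|---|
| Alternating, one parent per measurement | Unique bridges, any cover |
| Alternating | Acyclic, any bridges, any cover |
| Synchronizable | Any enabling relation, any cover |

The translations add auxiliary measurements with a single outcome. The main difficulty is to do so without letting nature learn the observers' choices through them. Our morphisms are accordingly simulations in which these measurements are silent steps. They differ from the morphisms of [5], and Section 4.1 compares the two.

We then show that each row is strictly more expressive than the one above it, and that general spacetime games are more expressive still. These separations concern only the polytopes of empirical models, so they do not depend on our choice of morphisms.

## 2 Background

All games and scenarios are finite. Their sets of measurements, actions and outcomes are nonempty.

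### 2.1 Spacetime games

**Definition 1 (Spacetime game [3, 5]).** A spacetime game is a directed acyclic graph in which each node has a player and a set of actions, and each edge $(m,n)$ is labeled by an action $\sigma(m,n)$ of $m$. The nodes are partitioned into information sets, on which the player and the action set are constant. We write $\iota(m)$ for the information set of $m$. One player, Alfred, represents nature, and the others are observers. Payoffs play no role here.

The *causal bridge* of a node $n$ is the set of pairs $(\iota(m),\sigma(m,n))$ over its incoming edges. Let $h$ be a partial assignment of actions to information sets. An information set is *active* in $h$ if $h$ contains the causal bridge of one of its nodes.

We call $h$ a *complete history* if its domain consists exactly of the active information sets. We call it a *run* if its domain can be listed so that each information set is active in the restriction of $h$ to the earlier ones. Every run extends to a complete history.

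**Definition 2 (Alternating game [5]).** A game is alternating if it satisfies the following axioms.

- **2-PLAYERS.** There is a single observer, Bob.
- **BIPARTITE.** Every edge joins nodes of different players.
- **EVEN.** Roots belong to Bob and leaves to Alfred.
- **BOB-S.** Bob's information sets are singletons.
- **BOB-A.** Every action at a node of Bob labels an outgoing edge.
- **BA1.** Every node of Alfred has one parent.
- **BA2.** Children of a node of Bob reached by the same action lie in different information sets.
- **AB1.** Nodes in one information set of Alfred have the same successors, with the same labels.
- **AB2.** Distinct nodes of Bob have distinct causal bridges.

We call an alternating game *plain* if the nodes in each information set of Alfred share their parent. The functor of [5] implicitly assumes this.

We call a game *timeable* if contracting its information sets leaves a graph without directed cycles or loops. The term comes from the corresponding criterion for extensive forms [6]. Every game with perfect information is timeable.

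### 2.2 Causal contextuality scenarios

Let $X$ be a set of measurements with outcome sets $O_x$. An *event* is a pair $(x,o)$ with $o\in O_x$. A *section* is a set of events giving each measurement at most one outcome. Two sections are *consistent* if their union is a section. We write $\mathcal E(X)$ for the set of sections with domain $X$.

**Definition 3 (Scenario [4]).** A scenario is a tuple $\Gamma=(X,O,\vdash,\mathcal C)$. The enabling relation $\vdash$ is a set of *rules* $t\vdash x$, with $t$ a section and $x\in X$. The cover $\mathcal C$ is a family of subsets of $X$, called contexts, whose union is $X$.

An enabling relation is *acyclic* if $X$ has a linear order such that $y<x$ whenever $t\vdash x$ and $y\in\operatorname{dom}t$. It has *unique bridges* if each $x$ has exactly one rule $\tau(x)\vdash x$.

With unique bridges, let $\bar\tau(x)$ be the set of events obtained by iterating $\tau$. The *local restriction* $\mathcal C_t$ consists of the maximal sets of the form $C\cap\{x:\tau(x)=t\}$ with $C\in\mathcal C$. Following [5], a cover is *causally secured* if:

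1. $\operatorname{dom}\tau(x)\subseteq C$ whenever $x\in C\in\mathcal C$;
2. $\bar\tau(x)\cup\bar\tau(y)$ is a section whenever $x,y\in C\in\mathcal C$;
3. it generates the largest simplicial complex among the covers that satisfy 1 and 2 and have the same local restrictions.

## 3 Results

We first describe games and scenarios in a common language. We then prove the equivalences, and finally show that the resulting hierarchy is strict.

### 3.1 Measurement systems

#### 3.1.1 Definition

**Definition 4 (Measurement system).** A system $A=(X,O,(\vdash_i)_{i\in I})$ is a finite nonempty family of enabling relations on the same measurements.

- An *$i$-play* is a sequence of events with distinct measurements, in which each measurement $x$ is preceded by all events of $t$ for some rule $t\vdash_i x$. A *play* is an $i$-play for some $i$.
- The set of events of a play is a *history*, and the play *enumerates* it. The histories of the $i$-plays form the set $H_i$.
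- A pair $(s,x)$ is a *step* if some play enumerating $s$ can be extended to a play by measuring $x$. Any outcome $o$ is then allowed, and we write $s_o=s\cup\{(x,o)\}$.

The system is *acyclic* if one linear order witnesses the acyclicity of every $\vdash_i$.

The system of a scenario has $I=\mathcal C$, where $\vdash_C$ consists of the rules that mention only measurements in $C$.

The system of a game has Alfred's information sets as its measurements. It is indexed by the pure strategy profiles $b$ of the observers. Given a section $t$, repeatedly add the move prescribed by $b$ at every active information set of an observer. We put $t\vdash_b x$ if $t$ is minimal among the sections for which this process activates $x$. Since activation is monotone, the $b$-plays are exactly the sequences of Alfred's moves in the listings of runs that follow $b$.

We identify games and scenarios with their systems. As in [5], **we assume throughout that every measurement occurs in some play.** Unique bridges then imply acyclicity: order the measurements by their earliest possible position in a play, breaking ties arbitrarily.

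**Lemma 1.** *Fix $i\in I$.*

1. *If $s,u\in H_i$ are consistent, every $i$-play enumerating $s$ extends to one enumerating $s\cup u$.*
2. *Every $f\in\mathcal E(X)$ contains exactly one maximal element $m_i(f)$ of $H_i$.*
3. *If $m$ is maximal in $H_i$, $t\subseteq m$ and $t\vdash_i x$, then $x\in\operatorname{dom}m$.*

*Proof.* For 1, append the missing events in the order of an $i$-play enumerating $u$. It follows that $f$ contains a largest element of $H_i$. If this element were not maximal in $H_i$, it could be extended by some measurement $x$, and hence by $(x,f(x))$. This proves 2. If 3 failed, $m$ could be extended by $x$. ∎

#### 3.1.2 Synchronizable games

**Definition 5.** A spacetime game, with any number of observers, is *synchronizable* if it satisfies the following axioms.

- **GROUNDED.** Every complete history is a run.
- **SYNC.** Every history in $H_b\cap H_{b'}$ has an enumeration that is both a $b$-play and a $b'$-play.

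The first axiom excludes sets of decisions that occur only because they activate one another. The second says that two profiles that can produce the same events can produce them in the same order.

**Lemma 2.** *Alternating games are timeable. Timeable games have acyclic systems and are synchronizable.*

*Proof.* In an alternating game, a cycle of information sets has the form $\beta_1,x_1,\beta_2,x_2,\dots,\beta_1$, where each $\beta_j$ is a single node of Bob. Choose a child of $\beta_j$ in $x_j$. By AB1 it has an edge to $\beta_{j+1}$. This gives a cycle of nodes, which is impossible.

In a timeable game, order the information sets topologically. Listing a complete history in this order proves GROUNDED. A minimal section activating $x$ involves only ancestors of $x$, so the system is acyclic. The increasing enumeration of any $s\in H_b$ is therefore a $b$-play, which proves SYNC. ∎

#### 3.1.3 Empirical models

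The next definition adapts the realization plans of game theory [7].

**Definition 6.** A *model* of a system over a commutative semiring $R$ is a function $p$ from histories to $R$ such that $p(\emptyset)=1$ and

$$p(s)=\sum_{o\in O_x}p(s_o)\qquad\text{for every step }(s,x).\tag{1}$$

Each $f\in\mathcal E(X)$ gives a model $\delta_f$, equal to $1$ on the histories contained in $f$ and to $0$ elsewhere. A model is *noncontextual* if it is a mixture of the $\delta_f$.

For a game, the noncontextual models are those induced by mixed strategies of Alfred. For a scenario, we must check that the definition agrees with the established one.

**Lemma 3.** *Models correspond bijectively to families $(d_i)$ of distributions on the maximal elements of $H_i$ for which the functions $p_i(s)=\sum_{m\supseteq s}d_i(m)$ agree on every $H_i\cap H_j$. For a scenario, these are the empirical models of [4], with the same notion of noncontextuality.*

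*Proof.* By Lemma 1(3), $p_i$ satisfies (1) at the steps arising from $i$-plays. Thus an agreeing family gives a model. Conversely, given $p$, put $d_i(m)=p(m)$. Every nonmaximal $s\in H_i$ has a step within $H_i$, so downward induction gives $p_i=p$ on $H_i$.

Now consider a scenario, and write $H_U$ for the histories of $\vdash_U$. In [4], a strategy of nature over $U$ is a nonempty downward closed set $S\subseteq H_U$ that contains exactly one $s_o$ for each $s\in S$ and each step $(s,x)$ of $\vdash_U$. Restriction to $V\subseteq U$ is intersection with $H_V$. An empirical model is a family of distributions on the strategies over the contexts, with equal marginals on intersections.

We claim that the strategies are the sets $\{s\in H_U:s\subseteq m\}$ with $m$ maximal. These sets are strategies by Lemma 1(3). Conversely, a maximal member $m$ of a strategy $S$ admits no step, so it is maximal in $H_U$. If $s\subseteq m$ and $(s,x)$ is a step, then $s_{m(x)}\in S$, so $m(x)$ is the unique answer of $S$. Induction along a play shows that every member of $S$ lies in $m$.

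Restriction therefore sends $m$ to the largest history in $H_V$ that it contains. The marginal of $d_C$ on $C\cap D$ is thus given by $p_C$ on the maximal elements of $H_{C\cap D}=H_C\cap H_D$. It determines $p_C$ on the rest of that set by summation. Hence the two compatibility conditions coincide.

Finally, the strategies over $X$ are given by the $m_X(f)$, which restrict to $m_C(f)$. Distributions on them induce exactly the mixtures of the $\delta_f$. ∎

#### 3.1.4 Category of measurement systems

A measurement with one outcome is a *signal*, and we identify it with its only event. The other measurements are *proper* and form the set $X^\circ$. The *content* $s^\circ$ of a history is its restriction to $X^\circ$.

**Definition 7 (Observations).** Let $\sim$ be the equivalence relation on histories generated by $s\sim s\cup\{x\}$ for the steps $(s,x)$ in which $x$ is a signal. An *observation* is a class $e=[s]$, with content $e^\circ=s^\circ$. A step $(s,x)$ with $x$ proper gives a *branching* $([s_o])_{o\in O_x}$ from $[s]$ along $x$.

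A model is then a function on observations that equals $1$ at $[\emptyset]$ and is additive over branchings. The only observation with empty content is $[\emptyset]$. Lemma 1(1) gives the following fact:

$$\text{two histories in the same }H_i\text{ with equal contents are equivalent.}\tag{2}$$

**Remark 1.** Signals cannot simply be deleted. Suppose that each of two initially enabled signals $a,a'$ enables a proper measurement $z$, and that the contexts are $\{a,z\}$ and $\{a',z\}$. Each outcome of $z$ then gives two distinct observations, and a model may give $z$ different distributions in the two contexts.

As in [5, 8], a morphism maps measurements in one direction and outcomes in the other. We also record which observation is made in the simulating system.

**Definition 8 (Simulation).** A simulation $A'\to A$ is a triple $(\pi,\alpha,\varphi)$, where $\pi:X^\circ\to X'^\circ$ and $\alpha_x:O'_{\pi x}\to O_x$. For $f'\in\mathcal E(X'^\circ)$, put $(\alpha^*f')(x)=\alpha_x(f'(\pi x))$. Whenever $e$ is an observation of $A$ with $e^\circ\subseteq\alpha^*f'$, the map $\varphi$ provides an observation $\varphi(e,f')$ of $A'$. We require:

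- **M1.** The content of $\varphi(e,f')$ is the restriction of $f'$ to $\pi(\operatorname{dom}e^\circ)$, and $\varphi(e,f')$ depends on $f'$ only through this restriction.
- **M2.** Let $(e_o)$ be a branching from $e$ along $x$. If $\pi x\in\pi(\operatorname{dom}e^\circ)$, then $\varphi(e_o,f')=\varphi(e,f')$ for $o=(\alpha^*f')(x)$. Otherwise, the observations $\varphi(e_{\alpha_x(o')},f'[\pi x\mapsto o'])$, for $o'\in O'_{\pi x}$, form a branching from $\varphi(e,f')$ along $\pi x$.

In words, $x$ is answered by performing $\pi x$, or by reusing its outcome if it has already been performed. If $A'$ has no signals, $\varphi$ is determined by $(\pi,\alpha)$.

**Lemma 4.** *Systems and simulations form a category. Simulations act functorially on models, preserving mixtures and noncontextuality.*

*Proof.* The identity has $\varphi(e,f)=e$. Given simulations $A'\to A$ and $A''\to A'$, with indices 1 and 2, define

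$$\pi=\pi_2\pi_1,\qquad \alpha_x=\alpha_{1,x}\alpha_{2,\pi_1x},\qquad \varphi(e,f'')=\varphi_2(\varphi_1(e,\alpha_2^*f''),f'').$$

M1, associativity and the unit laws follow by substitution. For M2 there are three cases.

- If $\pi_1x\in\pi_1(\operatorname{dom}e^\circ)$, the required equality already holds after applying $\varphi_1$.
- If not, but $\pi x\in\pi(\operatorname{dom}e^\circ)$, then $\varphi_1$ gives a branching along $\pi_1x$, which $\varphi_2$ turns into the required equality.
- In the remaining case, $\varphi_2$ turns that branching into a branching along $\pi x$. It is the required one by M1, because $\alpha_2^*(f''[\pi x\mapsto o''])$ and $(\alpha_2^*f'')[\pi_1x\mapsto\alpha_{2,\pi_1x}(o'')]$ agree on $\pi_1(\operatorname{dom}e^\circ\cup\{x\})$.

Call the observations $\varphi(e,f')$ the *lifts* of $e$. By M1, they are distinguished by their contents. Given a model $p'$ of $A'$, let $p(e)$ be the sum of $p'$ over the lifts of $e$.

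In the first case of M2, the lifts of the $e_o$ partition those of $e$. In the second, they form one branching from each lift of $e$. Hence $p$ is a model. The map $p'\mapsto p$ preserves mixtures and sends $\delta_{f'}$ to $\delta_{\alpha^*f'}$. It respects composition because a lift along a composite determines its intermediate lift. ∎

### 3.2 Categorical equivalence

All the following categories have simulations as their morphisms. We write $\mathbf{Game}_{\rm sync}$, $\mathbf{Game}_{\rm time}$, $\mathbf{Game}_{\rm alt}$ and $\mathbf{Game}_{\rm plain}$ for the synchronizable, timeable, alternating and plain games. We write $\mathbf{Scenario}$ for all scenarios. The subscripts acyc, uniq and sec select those that are acyclic, those with unique bridges, and those with unique bridges and a causally secured cover.

**Theorem 5.** *For finite games and scenarios without unused measurements, there are equivalences*

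1. $\mathbf{Game}_{\rm sync}\simeq\mathbf{Scenario}$;
2. $\mathbf{Game}_{\rm time}\simeq\mathbf{Game}_{\rm alt}\simeq\mathbf{Scenario}_{\rm acyc}$;
3. $\mathbf{Game}_{\rm plain}\simeq\mathbf{Scenario}_{\rm uniq}\simeq\mathbf{Scenario}_{\rm sec}$.

*They leave the proper measurements and their outcomes unchanged. Over every commutative semiring, they induce bijections on models and on noncontextual models.*

*The game associated with a scenario with $n$ measurements and $r$ rules has $O(n^2r+n|\mathcal C|)$ nodes. It satisfies every alternating axiom except possibly AB1.*

We prove the theorem by constructing isomorphic objects in both directions.

#### 3.2.1 Padding

**Definition 9.** A system $A^+$ is a *padding* of $A$ if its measurements are those of $A$ together with new signals, and:

- **P1.** Erasing the new signals maps the plays of $A^+$ onto the plays of $A$.
- **P2.** Histories of $A^+$ with the same erasure are equivalent.

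**Lemma 6.** *A padding of $A$ is isomorphic to $A$, by a simulation in which $\pi$ and the $\alpha_x$ are identities.*

*Proof.* By P1, erasure maps histories onto histories, and maps the steps along old measurements onto the steps of $A$. A step along a new signal does not change the erasure. Thus erasure induces a content-preserving surjection on observations, which maps branchings onto branchings.

Suppose that the erasures of two histories are joined by a chain of signal steps. Lift each step to $A^+$. By P2, these lifts are joined to one another and to the two given histories. The surjection is therefore injective. It and its inverse, taken as $\varphi$, give mutually inverse simulations. ∎

#### 3.2.2 From games to scenarios

The functor of [5] reads the rules off the causal bridges and uses the *natural cover*, whose contexts are the maximal sets of measurements performed in a complete history. This does not extend to all alternating games. For example, let Bob first choose $\{x,y\}$ or $\{x,z\}$, and let the outcome $x=0$ activate a second node whose only action is $\{y,z\}$. The resulting scenario permits $y$ and $z$ together when $x=1$, although the game does not.

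One could instead record the observers' profile in a signal. By Remark 1, however, this would let nature react to the profile. We prevent this by adding a further signal for each pair of profiles.

**Definition 10 (Scenario associated with a game).** Let $\mathcal G$ be a synchronizable game with system $(X,O,(\vdash_i)_{i\in I})$. For each unordered pair $i\ne j$ and each $s\in H_i\cap H_j$, choose a common enumeration as in SYNC. If the system is acyclic, choose the increasing enumeration in a fixed witnessing order.

The scenario $F(\mathcal G)$ has the measurements of $X$ and new signals $g_{ij}=g_{ji}$ for $i,j\in I$. Its contexts are

$$C_i=X\cup\{g_{ij}:j\in I\}.$$

Its rules are:

- $\emptyset\vdash g_{ij}$ for all $i,j$;
- $t\cup\{g_{ii}\}\vdash x$ whenever $t\vdash_i x$;
- $t\cup\{g_{ij}\}\vdash x$ whenever $t$ is the set of events preceding $x$ in an enumeration chosen for $i\ne j$.

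**Lemma 7.** *The scenario $F(\mathcal G)$ is a padding of $\mathcal G$. It is acyclic if $\mathcal G$ is timeable.*

*Proof.* The enumerations chosen for $i,j$ are $i$-plays. So the left-hand side of any rule for $x\in X$ available in $C_i$ contains the left-hand side of a rule of $\vdash_i$ for $x$. Erasing the new signals from a $C_i$-play therefore gives an $i$-play. Conversely, prefixing an $i$-play with $g_{ii}$ gives a $C_i$-play. This proves P1, and it follows that no measurement is unused.

Take histories in the contexts $C_i$ and $C_j$ with the same erasure $s$. If $i=j$, they are equivalent by (2). Otherwise $s\in H_i\cap H_j$. Prefixing its chosen enumeration with $g_{ij}$ shows that $s\cup\{g_{ij}\}$ is a history in both contexts. By (2), it is equivalent to both given histories. This proves P2.

For a timeable game, placing the new signals before the ordered set $X$ witnesses acyclicity. ∎

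#### 3.2.3 From scenarios to games

The graph of a game must be acyclic even when the enabling relation is not. We unroll the rules in levels and place all copies of a measurement in one information set. Since activation only looks at information sets, this alone could create self-supporting complete histories. We exclude them with clock signals, following the idea of level numberings in logic programming [9, 10].

**Definition 11 (Game associated with a scenario).** Let $\Gamma$ have $n$ measurements. A triple $(t,x,k)$ with $1\le k\le n$ is *admissible* if:

- $t\vdash x$;
- some play of length at most $k$ ends with $x$ and contains $t$ among its earlier events;
- $k=1$ in case $t=\emptyset$.

The game $G(\Gamma)$ is built as follows. Bob's information sets are singletons.

- Bob has a root whose actions are the maximal contexts. For each such $C$ and each $x\in C$, an edge labeled $C$ leads to a new node of Alfred in a signal $r_x$. These nodes have level $0$.
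- For each admissible triple, Bob has a node $\beta_{t,x,k}$ with one action. It has one child in the information set $x$, whose actions are $O_x$, and one child in each of the signals $c_{x,k},\dots,c_{x,n}$. The node and its children have level $k$.
- The causal bridge of $\beta_{t,x,k}$ is
$$t\cup\{r_x\}\cup\{c_{y,k-1}:y\in\operatorname{dom}t\}.\tag{3}$$
It is realized by an appropriately labeled edge from every node of level less than $k$ in each of these information sets.

The signal $r_x$ says that $x$ belongs to the chosen context. The signal $c_{x,k}$ says that $x$ has been requested at level at most $k$.

**Lemma 8.** *The game $G(\Gamma)$ is a synchronizable padding of $\Gamma$. It satisfies every alternating axiom except possibly AB1. If $\Gamma$ has $r$ rules, the game has at most $1+n|\mathcal C|+n(n+2)r$ nodes.*

*Proof.* We first check that (3) is realized. Let $y\in\operatorname{dom}t$. In a play witnessing admissibility, $y$ occurs before position $k$. Hence some triple $(t',y,j)$ with $j<k$ is admissible, and both $y$ and $c_{y,k-1}$ have nodes of level $j$.

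Edges from Bob to Alfred preserve the level, and edges from Alfred to Bob increase it. So the graph is acyclic. The bridge (3) determines $x$, $t$ and $k$, which gives AB2. The other claimed axioms and the node count are immediate. Bob's pure strategies are his choices $C$ at the root.

*P1.* In a $C$-play of the game, each $x\in X$ is preceded by $r_x$ and by the left-hand side of a rule for $x$. In particular $x\in C$, so the erasure is a $C$-play of $\Gamma$.

Conversely, take a play $(x_1,o_1),\dots,(x_m,o_m)$ of $\Gamma$ that uses the rules $t_j\vdash x_j$. Replace its $j$-th event by the block

$$r_{x_j},\ (x_j,o_j),\ c_{x_j,j},\dots,c_{x_j,n}.$$

After $r_{x_j}$, the node $\beta_{t_j,x_j,j}$ is active, or $\beta_{\emptyset,x_j,1}$ if $t_j=\emptyset$. This node activates the rest of the block. The resulting *expansion* is a $C$-play of the game for every maximal context $C$ containing $x_1,\dots,x_m$. By admissibility, every information set of Alfred occurs in some expansion.

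*P2.* Suppose that histories under $C$ and $D$ have the same erasure $s$. Then $\operatorname{dom}s\subseteq C\cap D$, so the expansion of an enumeration of $s$ is both a $C$-play and a $D$-play. By (2), its history is equivalent to both given histories.

*SYNC.* The action at the root affects only which $r_x$ are active. If a history lies in $H_C\cap H_D$, each $r_x$ in it has $x\in C\cap D$. Every $C$-play enumerating it is therefore a $D$-play.

*GROUNDED.* Let $h$ be a complete history. List the root and then the $r_x$ in its domain. Next, for $k=1,\dots,n$, list Bob's nodes of level $k$ in its domain, followed by the information sets of their children that are not yet listed. This lists exactly $\operatorname{dom}h$, and each information set of Alfred follows a move that activates it.

Consider a listed node $\beta_{t,x,k}$ and $y\in\operatorname{dom}t$. Since $c_{y,k-1}$ is in the domain of $h$, so is some $\beta_{t',y,j}$ with $j<k$. That node has children in both $y$ and $c_{y,k-1}$. Hence all of (3) is listed before $\beta_{t,x,k}$, and $h$ is a run. ∎

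**Lemma 9.** *An acyclic scenario $\Gamma$ has a padding $G_0(\Gamma)$ that is an alternating game, within the same size bound. This game is plain if $\Gamma$ has unique bridges.*

*Proof.* In Definition 11, omit the levels and the clocks. Keep one node $\beta_{t,x}$ for each rule that occurs in an admissible triple. Give it one child, in $x$, and the bridge $t\cup\{r_x\}$, with edges from *all* nodes of the information sets concerned.

The graph is acyclic because $\Gamma$ is, and AB1 now holds. The other axioms, P1 and P2 are verified as in Lemma 8, with the blocks $r_{x_j},(x_j,o_j)$. With unique bridges, $x$ has the single parent $\beta_{\tau(x),x}$, and all nodes of $r_x$ have the root as their parent. ∎

#### 3.2.4 Plain games

For a plain game $\mathcal G$, let $F_0(\mathcal G)$ be Fourny's scenario: $\tau(x)$ is the causal bridge of the parent of $x$, and the cover is the natural cover. The next lemma is his correspondence on objects [5]. We include a proof for completeness.

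**Lemma 10.** *The scenario $F_0(\mathcal G)$ has the same plays as $\mathcal G$, and its cover is causally secured.*

*Proof.* A play of $\mathcal G$ respects $\tau$ and extends to a complete history, so it is a play of $F_0(\mathcal G)$. Conversely, the measurements of a play of $F_0(\mathcal G)$ are all performed in some complete history $h$. Any strategy $b$ extending Bob's moves in $h$ selects each of them at its parent. The given play is therefore a $b$-play.

Each natural context is the domain of a history, which gives conditions 1 and 2 of a causally secured cover. By AB2, Bob's nodes can be identified with their bridges $t$. Each is reached in some run, since its children are used, and Bob may then take any action there. Thus $\mathcal C_t$ consists of the maximal sets of measurements selected by an action at $t$.

Let $C$ belong to another cover satisfying 1 and 2 with these local restrictions. Choose $f\in\mathcal E(X)$ containing $\bar\tau(x)$ for every $x\in C$. At each node $t$, let Bob select a superset of $C\cap\{x:\tau(x)=t\}$. By induction along the acyclic order, playing this strategy against $f$ performs every measurement of $C$. So $C$ lies in a natural context, which proves condition 3. ∎

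*Proof of Theorem 5.* Lemmas 6, 7 and 8 give isomorphisms $\eta_{\mathcal G}:F(\mathcal G)\to\mathcal G$ and $G(\Gamma)\cong\Gamma$. For $\gamma:\mathcal G'\to\mathcal G$, put

$$F(\gamma)=\eta_{\mathcal G}^{-1}\circ\gamma\circ\eta_{\mathcal G'}.$$

This defines a full and faithful functor. It is essentially surjective because $F(G(\Gamma))\cong\Gamma$. This proves 1.

The same argument applies whenever each object of one class is isomorphic to an object of the other, and conversely. By Lemma 7, a timeable game is isomorphic to an acyclic scenario. By Lemma 9, an acyclic scenario is isomorphic to an alternating game, which is timeable by Lemma 2. This proves 2.

By Lemma 10, a plain game is isomorphic to an object of $\mathbf{Scenario}_{\rm sec}\subseteq\mathbf{Scenario}_{\rm uniq}$. By Lemma 9, every object of the latter category is isomorphic to a plain game. This proves 3.

All these isomorphisms fix the proper measurements and their outcomes. The remaining claims follow from Lemmas 4, 8 and 9. ∎

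### 3.3 Strictness of the hierarchy

Over the nonnegative reals, the models of a system form a polytope $\mathrm{ND}$, the no-disturbance polytope. Each facet of $\mathrm{ND}$ has the form $\{p:p(s)=0\}$ for some history $s$. The noncontextual models form a subpolytope $\mathrm{NC}$, whose vertices are the $\delta_f$.

Two systems *have the same polytopes* if an affine bijection between their polytopes $\mathrm{ND}$ maps one $\mathrm{NC}$ onto the other. By Lemma 4, this holds for isomorphic systems.

**Theorem 11.** *Among finite games and scenarios:*

1. *Some acyclic scenario does not have the same polytopes as any scenario with unique bridges.*
2. *Some scenario does not have the same polytopes as any timeable game, and in particular as any alternating game.*
3. *Some game satisfying GROUNDED does not have the same polytopes as any scenario.*

#### 3.3.1 Multiple bridges

*Proof of Theorem 11(1).* We show that, with unique bridges, $\mathrm{ND}$ lies in the affine hull of $\mathrm{NC}$. For flat scenarios, this is the theorem on negative probabilities of [2].

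Fix a default outcome for each measurement. An event of a history $s$ is *terminal* if it belongs to no $\tau(y)$ with $y\in\operatorname{dom}s$. Call $s$ *normal* if none of its terminal events has the default outcome.

Let $W$ be the real vector space of solutions of (1). Removing a terminal event $(x,o)$ from $s$ leaves a history with a step along $x$. If $o$ is the default, (1) expresses $p(s)$ through histories with fewer default events. Hence $\dim W$ is at most the number of normal histories.

For normal $s$, let $f_s$ extend $s$ by default outcomes. If $u\subseteq f_s$ is normal, its terminal events lie in $s$. Every other event of $u$ is obtained from these by iterating $\tau$, so $u\subseteq s$. The matrix $(\delta_{f_s}(u))$, indexed by normal histories, is therefore unitriangular. So the $\delta_{f_s}$ span $W$. Evaluating at $\emptyset$ shows that the coefficients of a model sum to $1$.

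Now take a variant of [4, Example 7.2], with binary measurements $a,a',z$. Both $a$ and $a'$ are initially enabled, and each of their outcomes enables $z$. The contexts are $\{a,z\}$ and $\{a',z\}$. Their only common history is $\emptyset$, so by Lemma 3 some model gives $z$ different distributions in the two contexts. No affine combination of the $\delta_f$ does so. ∎

#### 3.3.2 Cycles

Call two distinct facets of $\mathrm{ND}$ *linked* if some vertex of $\mathrm{NC}$ lies in neither. The resulting *facet graph* depends only on the pair of polytopes.

**Lemma 12.** *If an acyclic system has a proper measurement, its facet graph has a nontrivial automorphism that sends no facet to a linked one.*

*Proof.* Let $x$ be the last proper measurement in the order. Delete all later measurements, which are signals, together with their rules. The original system is a padding of the smaller one. Indeed, P1 holds because the remaining rules do not mention the deleted signals. P2 holds because the increasing enumeration joins each history to its erasure by signal steps. We may thus assume that $x$ occurs in no left-hand side.

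Exchanging two outcomes of $x$ then permutes the histories, the steps and the $\delta_f$. It induces an affine automorphism $\theta$ of the pair of polytopes. Since $x$ occurs in a play, $\theta$ moves some $\delta_f$. It must therefore move a facet, because a vertex is the intersection of the facets containing it.

If $\theta$ moves the facet $p(s)=0$, then $s$ and its image give different outcomes to $x$. Every $\delta_f$ vanishes on at least one of them, so the two facets are not linked. ∎

*Proof of Theorem 11(2).* Take binary measurements $a,a',y,z$, with $a$ and $a'$ initially enabled, and the further rules

$$\{a{=}0\}\vdash y,\qquad \{y{=}0\}\vdash z,\qquad \{a'{=}0\}\vdash z,\qquad \{z{=}0\}\vdash y.$$

There are two contexts, with the following maximal histories.

| $k$ | $U_k$, in $\{a,y,z\}$ | $V_k$, in $\{a',y,z\}$ |
|---|---|---|
| 0 | $a=1$ | $a'=1$ |
| 1 | $a=0,\ y=1$ | $a'=0,\ z=1$ |
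| 2 | $a=0,\ y=0,\ z=1$ | $a'=0,\ z=0,\ y=1$ |
| 3 | $a=0,\ y=0,\ z=0$ | $a'=0,\ z=0,\ y=0$ |

The contexts share only the empty history. By Lemma 3, $\mathrm{ND}$ is a product of two tetrahedra, with one facet for each of these eight histories. Two facets are linked exactly when their histories are consistent. The edges of the facet graph are thus all $U_0V_k$, all $U_kV_0$, and

$$U_1V_1,\qquad U_1V_2,\qquad U_2V_1,\qquad U_3V_3.$$

Consider an automorphism that sends no facet to a linked one. It fixes $U_0$ and $V_0$, which are linked and are the only facets of degree 4. It fixes $U_1$ and $V_1$, which are linked and are the only facets of degree 3. It then fixes their remaining neighbors $V_2$ and $U_2$. Finally, it cannot exchange the linked facets $U_3$ and $V_3$. So it is trivial.

By Lemma 12, an acyclic system with these polytopes could have no proper measurement. But its polytope $\mathrm{ND}$ would then be a point. Lemma 2 completes the proof. ∎

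#### 3.3.3 Games without SYNC

*Proof of Theorem 11(3).* Let $y,z$ be binary, and let Bob choose between two procedures. The first measures $y$, and then $z$ if $y=0$. The second measures $z$, and then $y$ if $z=0$. Each of Alfred's four nodes has an edge from the root labeled by its procedure. The second node of each procedure also has an edge labeled $0$ from the first. This game satisfies GROUNDED.

Write $ij$ for $y=i,z=j$, with $*$ for a measurement not performed. A model consists of five nonnegative numbers satisfying

$$q_{00}+q_{01}+q_{1*}=1=q_{00}+q_{10}+q_{*1}.\tag{4}$$

So $\mathrm{ND}$ is a square pyramid, with one facet for each coordinate. Its vertices are the four $\delta_{ij}$ and $v=\delta_{01}+\delta_{10}-\delta_{11}$.

Suppose that a scenario has the same polytopes, and identify the two pairs. Partition its set $\mathcal E(X^\circ)$ into the four nonempty sets $Q_{ij}=\{f:\delta_f=\delta_{ij}\}$. A *cylinder* is the set of all $f$ extending a given section.

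We first recover $y$ and $z$ inside the scenario. Each coordinate in (4) defines a facet, so it is proportional to $p\mapsto p(s)$ for some history $s$ of the scenario. The two functions are equal, since both take only the values $0$ and $1$ on the $\delta_{ij}$. Hence

$$Q_{00},\qquad Q_{01},\qquad Q_{10},\qquad Q_{10}\cup Q_{11},\qquad Q_{01}\cup Q_{11}$$

are cylinders. So is $Q_{11}$, the intersection of the last two.

If a cylinder is the disjoint union of two cylinders, their relative sizes are unit fractions with sum $1$. Both are then halves, and they differ in the value of one binary measurement. After naming outcomes, we thus find distinct binary measurements $y,z$ and a section $u$ such that $Q_{11},Q_{10},Q_{01}$ are given by $u$ together with the indicated values of $y,z$.

The complement $Q_{00}$ of these three sets is a proper cylinder, so it contains at most half of $\mathcal E(X^\circ)$. This forces $u=\emptyset$. The cylinder of any history is a union of sets $Q_{ij}$, so its content involves only $y$ and $z$. Moreover, no history has content $11$, since it would have probability $-1$ at $v$.

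Next, no history has both an enumeration with $y$ before $z$ and one with $z$ before $y$. In a scenario, these would be plays in a common context. Cut the first after $y$ and the second after $z$, and change both final outcomes to $1$. Lemma 1(1) would then give a history with content $11$.

Each history containing both measurements is therefore either *$y$-first* or *$z$-first*, and signal steps preserve its type. The earlier of the two outcomes is $0$, since otherwise content $11$ could be reached.

Define $p(s)=2^{-|s^\circ|}$, except on $y$-first histories. On those, put $p(s)=1/2$ for content $00$ and $p(s)=0$ for content $01$. Equation (1) holds at signal steps. At the other steps, it reads

- $1=\tfrac12+\tfrac12$ for the first proper measurement;
- $\tfrac12=\tfrac12+0$ for $z$ after $y$;
- $\tfrac12=\tfrac14+\tfrac14$ for $y$ after $z$.

So $p$ is a model. It has $q_{01}=0$, $q_{10}=1/4$ and $q_{1*}=q_{*1}=1/2$, which contradicts (4). ∎

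## 4 Discussion

### 4.1 The choice of morphisms

The morphisms of [5] need some adjustment even under the three assumptions. Read literally, a game morphism there maps each local context *onto* a local context, whereas a scenario morphism need only map it *into* one. The inclusion of a single measurement in a flat context of two measurements thus has no preimage, and the functor is not full. This does not affect the correspondence on objects in Lemma 10.

A scenario morphism of [5] is a pair $(\pi,\alpha)$ with $\pi$ simplicial. Among its conditions, each event $(y',o')\in\tau'(\pi x)$ must satisfy $y'=\pi y$ and $(y,\alpha_y(o'))\in\tau(x)$ for some $y$.

Suppose that there are no signals, and that $\alpha_y$ never identifies such an enabling outcome $o'$ with another outcome. Then $\tau(x)\subseteq\alpha^*f'$ implies $\tau'(\pi x)\subseteq f'$, and induction along a play shows that the pair is a simulation. Without the condition on $\alpha$, the pair may request a measurement that has not been enabled.

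The proof of the equivalences uses only the isomorphisms of Lemma 6. They therefore remain valid in any other category of systems that contains these isomorphisms.

### 4.2 The strategy presheaf

Fourny conjectures that the strategy presheaf of [4] is structurally equivalent to the presheaf $\mathcal E$ of unreduced pure strategies. The proof of Lemma 3 gives the precise relation. The maps $f\mapsto m_U(f)$ form a natural surjection from $\mathcal E$ onto the strategy presheaf. They identify the assignments that differ only at measurements they never enable.

The two presheaves need not be isomorphic. For binary $x,y$ with $\emptyset\vdash x$ and $\{x{=}0\}\vdash y$, there are four assignments and three strategies.

### 4.3 Size of the translations

The game $G(\Gamma)$ has polynomial size, but no polynomial bound is possible in the other direction. The Bell game with $n$ observers, each choosing between two binary measurements, has $3n$ nodes. An isomorphic scenario needs at least $2^n$ contexts. Otherwise, two histories with different choices of the $n$ settings and all outcomes $0$ would share a context. By Lemma 1, their union would be a history containing both settings of one observer.

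## 5 Related work

The closest work is [5]. Its first version describes a mapping on objects for natural covers, and its later version states the categorical equivalence discussed here. Causal contextuality scenarios [4] adapt the information matrices of Kahn and Plotkin [11].

Representing an event with several possible causes by a class of equivalent copies is an established idea in concurrency theory. See de Visme and Winskel [12], and Baldan, Corradini and Gadducci [13]. Information sets play this role in Definition 11. Here the representation must also preserve empirical models, which is the purpose of condition P2.

Failures of deterministic gluing in causal settings appear in [4] and in the work of Gogioso and Pinzani [14]. Abramsky, Barbosa, Constantin and Karvonen [15] treat adaptive protocols over a flat scenario as measurements of a larger flat scenario, building on [8]. Their construction concerns the experimenter's adaptivity, whereas the enabling relations considered here also constrain which experiments exist.

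## 6 Conclusion and future work

For finite scenarios up to simulation, the three assumptions of [5] have different roles. The assumption on the cover costs no generality. Dropping unique bridges gives exactly the alternating games. Allowing cycles gives exactly the synchronizable games, and by Theorem 11 the axiom AB1 cannot then be kept. Such cycles only allow the order of measurements to vary between plays, and each complete history of $G(\Gamma)$ still has a causal order.

Two questions remain open. The first is how many signals a translation needs. The second is the complexity of deciding whether a given game, which may itself violate SYNC, is isomorphic to a scenario.

## References

[1] J. S. Bell. On the Einstein Podolsky Rosen paradox. *Physics* 1, 195–200 (1964).

[2] S. Abramsky, A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. *New J. Phys.* 13, 113036 (2011).

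[3] G. Fourny. Games in Minkowski spacetime. arXiv:2004.11217.

[4] S. Abramsky, R. S. Barbosa, A. Searle. Combining contextuality and causality: a game semantics approach. *Phil. Trans. R. Soc. A* 382, 20230002 (2024). arXiv:2307.04786.

[5] G. Fourny. Spacetime games subsume causal contextuality scenarios. arXiv:2405.20143.

[6] S. K. Jakobsen, T. B. Sørensen, V. Conitzer. Timeability of extensive-form games. arXiv:1502.03430.

[7] B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.* 14, 220–246 (1996).

[8] S. Abramsky, R. S. Barbosa, M. Karvonen, S. Mansfield. A comonadic view of simulation and quantum resources. *Proc. LICS* (2019).

[9] F. Fages. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1, 51–60 (1994).

[10] T. Janhunen. Some (in)translatability results for normal logic programs and propositional theories. *J. Appl. Non-Classical Logics* 16, 35–86 (2006).

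[11] G. Kahn, G. D. Plotkin. Concrete domains. *Theor. Comput. Sci.* 121, 187–277 (1993).

[12] M. de Visme, G. Winskel. Causal unfoldings and disjunctive causes. arXiv:2003.06267.

[13] P. Baldan, A. Corradini, F. Gadducci. Domains and event structures for fusions. arXiv:1701.02394.

[14] S. Gogioso, N. Pinzani. The topology of causality. arXiv:2303.07148.

[15] S. Abramsky, R. S. Barbosa, C. Constantin, M. Karvonen. Algebraic paradoxes in adaptive quantum computation. arXiv:2607.26157.
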